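# Lower and upper bounds on the degree of sums of squares certificates on truncated polar varieties

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f^\star$ be the infimum of a polynomial $f$ on the real points of a smooth variety $V\subset\mathbb C^n$ of dimension $d$. Greuet, Guo, Safey El Din and Zhi certify every bound $a<f^\star$ by sums of squares on polar varieties, taken in generic coordinates and truncated at a level $f\le B$. We estimate the degree of these certificates in terms of the degree $D$ and bit size $\tau$ of the data and of the ratio $\kappa=(B-a)/(f^\star-a)$.

For $1\le d\le n-4$, $D\ge4$ and integers $4\le\kappa\le2^\tau$, we construct compact instances that need degree $\Omega(\tau D^{n-d-3}\sqrt\kappa)$ in every linear coordinate system. A variant needs degree doubly exponential in $n-d$. Linear growth in $\tau$ already occurs for unconstrained sextics in two variables, with $\kappa\le10$.

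Conversely, degree $\tau D^{O(n)}\sqrt\kappa$ suffices in generic coordinates, where $D$ and $\tau$ now also bound the equations of the polar varieties. This assumes that no positive-dimensional component of these varieties lies in a level $f=t$ with $t<f^\star$. Otherwise, a term depending only on $n$ and $D$ is added.

*Key words:* Polynomial optimization, sums of squares, polar varieties, degree bounds

## 1. Introduction

**Motivation and problem statement.** Consider the problem of computing
$$f^\star=\inf_{x\in V\cap\mathbb R^n}f(x),$$
where $V$ is smooth and the infimum is finite but need not be attained. Greuet et al. (2012) attach to it polynomial systems $\mathsf M_0^{\mathbf A},\dots,\mathsf M_d^{\mathbf A}$ that depend on a change of coordinates $\mathbf A$. Fix a value $B$ of $f$ on $V\cap\mathbb R^n$. For generic $\mathbf A$, they show that identities
$$f^{\mathbf A}-a=S+T\,(B-f^{\mathbf A})+\sum_{h\in\mathsf M_i^{\mathbf A}}\phi_h\,h,\qquad S,T\text{ sums of squares},\tag{1}$$
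exist for all $i$ if $a<f^\star$, and only if $a\le f^\star$.

The degree in (1) determines the size of the semidefinite programs to be solved. The existence proof, which rests on (Schweighofer, 2006, Theorem 9), does not estimate it. We ask how small this degree can be made and whether a good choice of $\mathbf A$ helps.

**Prior works.** Degree bounds are known for a fixed Archimedean description of a compact set. See Baldi and Mourrain (2023) and the recent rates of Henrion and Safey El Din (2026), Taveira Blomenhofer et al. (2026) and Zhao and Gan (2026). The constants in such rates depend on the description, and Zhao and Gan show that this is unavoidable. In (1), the description changes with $f$, $\mathbf A$ and $B$, and the set may be unbounded.

Hua and Qu bound the order of relaxations on finite varieties under regularity assumptions. Blekherman et al. (2019) bound the degree of certificates with denominators on projective curves. We know of no earlier lower or upper bound for (1).

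The work closest to our lower bounds is Scheiderer (2011). It shows that degrees of sums of squares become unbounded when a curve of genus one degenerates suitably, and our first construction uses curves of the same family. Applying extremal inequalities for polynomials to certificates goes back to Stengle (1996). Producing tiny constants by repeated powering is also classical; see Grigoriev and Vorobjov (2001).

Our upper bound removes a denominator from a Positivstellensatz identity, as Berr and Wörmann (2001) do on compact sets. Here the denominator need not be bounded on the feasible set, and we must remove it at a cost logarithmic in the size of its coefficients.

**Basic definitions, assumptions and notations.** Let $\mathbf F=(f_1,\dots,f_p)$ and $f$ have rational coefficients. We assume:

$\mathbf R$: the ideal $\langle\mathbf F\rangle$ is radical, and $V=V(\mathbf F)\subset\mathbb C^n$ is smooth and equidimensional of dimension $d\ge1$.

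For $\mathbf A\in GL_n(\mathbb Q)$, write $f^{\mathbf A}=f(\mathbf{AX})$. A rational number has *height* at most $\tau$ if its numerator and denominator are at most $2^\tau$ in absolute value. The height of a polynomial is the largest height of its coefficients.

**Notations 1.1.** For $0\le i\le d$, the system $\mathsf M_i^{\mathbf A}$ consists of

- the polynomials $\mathbf F^{\mathbf A}$ and the variables $X_1,\dots,X_{i-1}$;
- the minors of size $n-d+1$ of the Jacobian matrix of $(\mathbf F^{\mathbf A},f^{\mathbf A})$ with respect to $X_{i+1},\dots,X_n$.

The *order* $\mathrm{ord}_i^{\mathbf A}(a,B)$ is the least $k$ such that (1) holds with all terms of degree at most $2k$. It is infinite if there is no such $k$. For $a<f^\star\le B$, we set
$$\kappa=\frac{B-a}{f^\star-a}.$$

For a finite system $\mathbf H$ and a polynomial $g$, we consider the following property.

$\mathbf Q$: every irreducible component of $V(\mathbf H)$ on which $g$ is not constant is a curve.

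By (Greuet et al., 2012, Proposition 1.3), all the pairs $(\mathsf M_i^{\mathbf A},f^{\mathbf A})$ satisfy $\mathbf Q$ for generic $\mathbf A$.

Finally, let $\mathcal N(n,D)$ be the degree bound in the real Nullstellensatz. It is the least integer with this property: if real polynomials of degree at most $D$ in $n$ variables have no common real zero, their ideal contains $1+\sigma$ for some sum of squares $\sigma$ of degree at most $\mathcal N(n,D)$. It is finite; Lombardi et al. (2020) give an explicit estimate.

**Statement of the main results.**

**Theorem 1.2.** *Let $d\ge1$, $n\ge d+4$, $D\ge4$ and $\tau\ge2$ be integers. Let $\kappa$ be either an integer in $[4,2^\tau]$ or the number $2^{\tau D^{n-d-4}}$. There exist a system $\mathbf F$ satisfying $\mathbf R$, of degree at most $D$ and height at most $\tau$, and a coordinate function $f$, such that $V\cap\mathbb R^n$ is compact, $f(V\cap\mathbb R^n)=[1/\kappa,2]$, and*
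$$\mathrm{ord}_1^{\mathbf A}(0,1)\ \ge\ \frac1{60}\,\tau\,D^{\,n-d-3}\sqrt\kappa\qquad\text{for every }\mathbf A\in GL_n(\mathbb Q).$$

With the second choice of $\kappa$, certifying $f\ge0$ for a strictly positive $f$ requires an order doubly exponential in $n-d$. This holds even for quartic constraints with bounded coefficients.

The dependence on $\tau$ persists when there are no constraints at all.

**Theorem 1.3.** *Let $V=\mathbb C^2$, let $M\ge2$ be an integer, and let*
$$f=x+\bigl(1+M(x^2+y^2-x^3)\bigr)^2 .$$
*Then $3/4\le f^\star\le1$, so $\kappa\le10$ for $a=1/2$ and $B=3$. There is an absolute constant $c>0$ such that, for all sufficiently large $M$,*
$$\min_{\mathbf A\in GL_2(\mathbb Q)}\mathrm{ord}_1^{\mathbf A}(1/2,3)\ \ge\ c\log M.$$

Two variables and degree six form a minimal case, since nonnegative univariate polynomials and nonnegative bivariate quartics are sums of squares.

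The next result shows that Theorem 1.2 has the right dependence on $\tau$ and $\kappa$. Its dependence on $D$ and $n$ is also right, up to the constant in the exponent, when $d\le n/2$.

**Theorem 1.4.** *Let $a<f^\star\le B$, with $a$ and $B$ rational, and suppose that $(\mathsf M_i^{\mathbf A},f^{\mathbf A})$ satisfies $\mathbf Q$. Let $D\ge2$ bound the degrees of $f^{\mathbf A}$ and of the members of $\mathsf M_i^{\mathbf A}$. Let $\tau\ge1$ bound their heights and those of $a$ and $B$. Then*
$$\mathrm{ord}_i^{\mathbf A}(a,B)\ \le\ D^{O(n)}\bigl(\tau\sqrt\kappa+\mathcal N(n,D)\bigr),\qquad\kappa\le2^{\tau D^{O(n)}}.$$
*The term $\mathcal N(n,D)$ can be omitted if no positive-dimensional component of $V(\mathsf M_i^{\mathbf A})$ lies in a level $f^{\mathbf A}=t$ with $t$ real and $t<f^\star$.*

The implied constants are absolute. We assume neither compactness, nor attainment of the infimum, nor radicality of $\langle\mathsf M_i^{\mathbf A}\rangle$. The theorem follows from a normalized statement.

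**Proposition 1.5.** *Let $\mathbf H$ and $g$ have rational coefficients, degree at most $D$ and height at most $\tau$, where $D\ge2$ and $\tau\ge1$. Suppose that they satisfy $\mathbf Q$ and that $g\ge5$ on $V(\mathbf H)\cap\mathbb R^n$. For every real $K\ge5$, there is an identity*
$$g=S+T(K-g)+\sum_{h\in\mathbf H}\phi_hh$$
*with $S,T$ sums of squares and all terms of degree at most*
$$D^{O(n)}\bigl((\tau+\log K)\sqrt K+\mathcal N(n,D)\bigr).$$
*The term $\mathcal N(n,D)$ can be omitted unless $g$ equals a real constant $t\le4$ on some positive-dimensional component of $V(\mathbf H)$.*

*Proof of Theorem 1.4.* By quantifier elimination, recalled as (E4) in Section 3.1, $f^\star-a$ is a root of a nonzero integer polynomial of height $\tau D^{O(n)}$. Cauchy's root bound gives $|\log(f^\star-a)|\le\tau D^{O(n)}$, and the bound on $\kappa$ follows.

Choose a power of two $\varepsilon$ with $5\varepsilon\le f^\star-a<10\varepsilon$. The polynomial $g=(f^{\mathbf A}-a)/\varepsilon$ has height $\tau D^{O(n)}$, and $K=(B-a)/\varepsilon$ lies in $[5\kappa,10\kappa]$. Apply Proposition 1.5 and multiply the identity by $\varepsilon$. $\square$

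A Nullstellensatz term arises for the following reason. Take $V=\mathbb C^n$ and $f=\sum g_j^2$, and suppose that $0<a<f^\star$. Both $f$ and its derivatives lie in $\langle g_j\rangle$. For $i=1$, identity (1) therefore puts $1+(S+BT)/a$ in $\langle g_j^{\mathbf A}\rangle$. Thus every certificate contains a real Nullstellensatz certificate for the system $(g_j)$.

**Computational aspects of the contribution.** Greuet et al. propose three ways to ease the computation: skipping $\mathsf M_0^{\mathbf A}$, which is the critical point system of Nie (2013), in favor of $\mathsf M_1^{\mathbf A}$; taking $B$ close to $f^\star$; and using fewer minors. The first can be very costly, and the second has a provable effect on the order.

**Proposition 1.6.**

*(a) The instances of Theorem 1.2 satisfy $\mathrm{ord}_0^{\mathbf A}(0,1)\le nD$ for every $\mathbf A$.*

*(b) Let $V=\{y_1^2+\dots+y_d^2=x^3+x\}$ and $f=x$. Then $\mathrm{ord}_1^{\mathbf A}(-1,B)\ge c\sqrt B$ for every $\mathbf A$ and every $B\ge2$, with $c>0$ absolute. In particular, the truncation cannot be removed from (1).*

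For the third, Greuet et al. use Bruns and Schwänzl (1990) to replace the minors by $(n-i)(p+1)-(n-d+1)^2+1$ equations with the same zeros. The certificates do not require the same zeros, and this allows an optimal count.

**Proposition 1.7.** *Let $1\le i<d<n$.*

*(a) Assume $\mathbf R$ and let $\mathbf A$ be generic. Certificates (1) exist for all $a<f^\star\le B$ when the minors in $\mathsf M_i^{\mathbf A}$ are replaced by $d-i$ generic rational linear combinations of them.*

*(b) There is an instance satisfying $\mathbf R$, with $f^\star=0$ and $B=1$, such that for generic $\mathbf A$ no choice of $d-i-1$ real linear combinations gives a certificate for any $a\in\mathbb R$.*

**Structure of the paper.** Section 2 proves the lower bounds. Section 3 derives Proposition 1.5 from three lemmas, whose proofs occupy Section 4. Section 5 proves Propositions 1.6 and 1.7.

## 2. Proofs of Theorems 1.2 and 1.3

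### 2.1. Auxiliary results

Degrees are invariant under $\mathbf A$. We therefore work in the original coordinates, in which the $X_j$ become linear forms $\ell_j$. When $p=n-d$, the minors in $\mathsf M_i^{\mathbf A}$ span the same space as the coefficients of
$$d\ell_1\wedge\dots\wedge d\ell_i\wedge df_1\wedge\dots\wedge df_p\wedge df.\tag{2}$$

Chebyshev's extremal inequality implies that a real polynomial $R$ of degree at most $N$ satisfies
$$|R(x)|\le\exp\Bigl(2N\sqrt{\tfrac{\alpha-x}{\beta-\alpha}}\Bigr)\max_{[\alpha,\beta]}|R|\qquad(x\le\alpha<\beta).\tag{3}$$

We also need an analogue for holomorphic functions. Estimates of this kind are known (Roytwarf and Yomdin, 1997), and we include a short proof.

**Lemma 2.1.** *Let $\Omega\subset\mathbb C$ be a domain containing a segment $I$ and a compact set $Y$. There is a constant $C$ with the following property. If $\varphi$ is holomorphic on $\Omega$, takes no value more than $N$ times, and satisfies $|\varphi|\le1$ on $I$, then $|\varphi|\le e^{CN}$ on $Y$.*

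*Proof.* Replace $\Omega$ by a smoothly bounded, relatively compact subdomain containing $I\cup Y$. The function
$$u=\log^+|\varphi|=\frac1{2\pi}\int_0^{2\pi}\log|\varphi-e^{\sqrt{-1}\,\vartheta}|\,d\vartheta$$
is subharmonic, with Riesz mass at most $N$. Write $u=H-G$, with $H$ harmonic and $G\ge0$ a Green potential. Then $H\ge u\ge0$.

The mean over $I$ of the Green function is bounded independently of its pole. Since $H=G$ on $I$, we get $H=O(N)$ at some point of $I$. Harnack's inequality gives $H=O(N)$ on $Y$. $\square$

### 2.2. Proof of Theorem 1.2

Put $m=n-d-2\ge2$, and use the variables $x$, $y=(y_1,\dots,y_d)$, $u_1,\dots,u_m$ and $e$. Let $f=x$. The system $\mathbf F$ consists of
$$u_1-2^{-\tau},\qquad u_{j+1}-u_j^D\quad(1\le j<m),\qquad\sum_jy_j^2-(x-e)(2-x)\bigl((x+e)^2+u_m\bigr),$$
together with $e-1/\kappa$ for the first choice of $\kappa$, or $e-u_{m-1}$ for the second.

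On $V$, the coordinates $u_j$ and $e$ are constant. The values $\varepsilon$ of $e$ and $\delta$ of $u_m$ satisfy
$$\varepsilon=1/\kappa\le1/4,\qquad\delta=2^{-\tau D^{m-1}}\le\varepsilon^4.$$
Thus $V$ is isomorphic, as a scheme, to the hypersurface $\sum y_j^2=\theta(x)$, where
$$\theta(x)=(x-\varepsilon)(2-x)\bigl((x+\varepsilon)^2+\delta\bigr).$$
Since $\theta$ is squarefree, $\mathbf R$ holds. The real locus is compact, and $x$ ranges over $[\varepsilon,2]$ on it.

Fix $\mathbf A$. Choose a unit vector $\nu\in\mathbb R^d$ of which the $y$-part of $\ell_1$ is a multiple. For $i=1$, the form (2) vanishes whenever $y$ is a multiple of $\nu$. Substitute $y=s\nu$, and give $u_j$ and $e$ their values on $V$. Every member of $\mathsf M_1^{\mathbf A}$ then becomes a multiple of $s^2-\theta(x)$.

Consider a certificate of order $k$ with $a=0$ and $B=1$. Modulo $s^2-\theta$, each polynomial squared in $S$ or $T$ has the form $q_0(x)+sq_1(x)$, with $\deg q_1\le2k-2$. The part of the reduced identity that is free of $s$ reads
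$$x=\sigma_0+(1-x)\sigma_1+R\,\theta,\qquad R=\sigma_2+(1-x)\sigma_3,\tag{4}$$
where the $\sigma_j$ are sums of squares in $\mathbb R[x]$ and $\deg R\le4k$.

On $[2\varepsilon,1]$ we have $0\le R\theta\le x\le2(x-\varepsilon)$ and $\theta\ge9\varepsilon^2(x-\varepsilon)$. Hence
$$0\le R\le\frac2{9\varepsilon^2}\quad\text{on }[2\varepsilon,1].$$
At $x=-\varepsilon$, identity (4) gives $-\varepsilon\ge-2\varepsilon(2+\varepsilon)\delta\,R(-\varepsilon)$, so
$$R(-\varepsilon)\ge\frac2{9\delta}.$$
Now (3) yields
$$\exp\bigl(8k\sqrt{6\varepsilon}\bigr)\ge\varepsilon^2/\delta\ge\delta^{-1/2}.$$
Therefore $k\ge\frac{\log2}{16\sqrt6}\,\tau D^{m-1}\sqrt\kappa$, and this constant exceeds $1/60$. $\square$

### 2.3. Proof of Theorem 1.3

Write $g=x^2+y^2-x^3$ and $w=1+Mg$, so that $f=x+w^2$. If $x\ge3/4$, then $f\ge3/4$. If $x\le3/4$, then $g\ge x^2/4$, and $f\ge1+x+Mx^2/2\ge3/4$. Also $f(0,0)=1$.

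Suppose that the lower bound fails. Along some sequence $M\to\infty$ there are then certificates of order $k=o(\log M)$. Up to scaling, $\mathsf M_1^{\mathbf A}$ consists of one derivative $\partial_vf$, where $v=(v_1,v_2)$ is a unit vector. We may assume that $v$ converges. Put
$$h=\tfrac12\partial_vg,\qquad\eta=-\frac{v_1}{4M}.$$
The polar curve $\Gamma$ has equation $wh=\eta$ and degree at most $5$.

We will find a complex point of $\Gamma$ where $f$ is nearly $0$ and all the polynomials squared in the certificate are nearly real. Below, $M$ is large, and constants are independent of $M$ and $k$.

*Step 1: local coordinates.* By the Morse lemma with parameters, there are real analytic coordinates $(h,s)$ centered at the origin, depending continuously on $v$, in which
$$g=s^2+\varphi(h),\qquad\varphi(h)=h^2+O(h^3).$$
Fix $\rho\in(0,1)$ so that these are holomorphic coordinates for $|h|,|s|\le3\rho$, with $|\varphi(h)-h^2|\le|h|^2/2$ there. Then $\Gamma$ contains the double cover
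$$s^2=\psi(h):=\frac{\eta/h-1}{M}-\varphi(h),\qquad2|\eta|\le|h|\le\rho.\tag{5}$$
If $\eta=0$, the base is a disc, and all references below to the inner circle are omitted.

*Step 2: the boundary of (5).* We construct a set $E\subset\Gamma\cap\mathbb R^2\cap\{f\le2\}$ with this property: if $\deg q\le k$ and $|q|\le1$ on $E$, then $|q|\le e^{Ck}$ above both boundary circles.

For the outer circle, parametrize the cubic $g=0$ by $\zeta\mapsto(1+\zeta^2,\zeta(1+\zeta^2))$. Remove the finitely many $\zeta$ at which the limit of $h$ vanishes; they include $\pm\sqrt{-1}$. Where $h\neq0$, the substitution $y=\zeta x$ turns the equation of $\Gamma$ into
$$x^2(1+\zeta^2-x)=(\eta/h-1)/M.$$
On any relatively compact domain of the remaining parameters, the implicit function theorem gives a unique holomorphic solution $x(\zeta)$ close to $1+\zeta^2$. This is an injective parametrization of part of $\Gamma$, and it is real for real $\zeta$.

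The points above $|h|=\rho$ approach a compact part of the cubic on which $h\ne0$. They are therefore covered by a fixed compact set of parameters. Choose the domain to contain this set and a segment in $(0,1/2)$. On that segment, $f\to1+\zeta^2<2$.

For the inner circle, where $|w|=1/2$, put $s=\zeta/\sqrt M$ and $h=\eta/w$. The equation of $\Gamma$ becomes
$$w=1+\zeta^2+M\varphi(\eta/w).$$
The last term is $O(1/M)$ when $w$ stays away from $0$. Hence there is a unique holomorphic solution $w(\zeta)$ close to $1+\zeta^2$ on any relatively compact domain in $\mathbb C\setminus\{\pm\sqrt{-1}\}$. This parametrization is also injective and real for real $\zeta$, and a fixed compact set of parameters covers the points above the inner circle. On the segment $[0,1/2]$, we have $f\to(1+\zeta^2)^2<2$.

Let $E$ be the union of the images of the two segments. By Bézout's theorem, the pullback of $q$ under either parametrization is constant or takes no value more than $5k$ times. Lemma 2.1 gives the required property.

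*Step 3: a nearly real point.* Let $q$ be a real polynomial as in Step 2. On (5), write $q=q_0(h)+sq_1(h)$, where $q_0$ and $q_1$ are holomorphic and real for real $h$. On the boundary circles, $|q_0|$ and $|sq_1|$ are at most $e^{Ck}$.

On the outer circle, $|\psi|\ge\rho^2/4$. On the inner circle, $|\psi|\ge1/(4M)$ and $|h|\le1/(2M)$. The maximum principle therefore gives, throughout (5),
$$|q_0|\le e^{Ck},\qquad|h\,q_1^2|\le4\rho^{-1}e^{2Ck}.$$

Let $z$ be a point above $h=M^{-1/2}$. There $-3/M\le\psi<0$, so $s$ is purely imaginary, and
$$|\operatorname{Re}q(z)|\le e^{Ck},\qquad|\operatorname{Im}q(z)|=|sq_1|=O(e^{Ck}M^{-1/4}).\tag{6}$$
Both $x$ and $w=\eta/h$ are $O(M^{-1/2})$ at $z$. Hence $f(z)=O(M^{-1/2})$.

*Step 4: conclusion.* Write $S=\sum P_j^2$ and $T=\sum R_j^2$. On $E$, the certificate gives $S+T\le3/2$. Apply (6) to the polynomials $\frac12\sum c_jP_j$ and $\frac12\sum c_jR_j$, for all real unit vectors $(c_j)$. The vectors $P(z)$ and $R(z)$ then satisfy (6) in Euclidean norm, up to a factor $2$.

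Evaluating the certificate at $z$ now gives
$$-\tfrac12=\|\operatorname{Re}P(z)\|^2+3\|\operatorname{Re}R(z)\|^2+O(e^{2Ck}M^{-1/4}).$$
The error tends to zero because $k=o(\log M)$, which is a contradiction. $\square$

## 3. Proof of Proposition 1.5

### 3.1. Auxiliary results on effective elimination

Let $Z=V(\mathbf H)$. We may take $\mathbf H$ linearly independent, so that it has at most $(D+1)^n$ members. Call an integer *small* if it is at most $D^{O(n)}$. Call a real number *moderate* if its absolute value is at most $2^{\tau D^{O(n)}}$. We use the following known results.

**(E1)** The degrees of the irreducible components of $Z$ sum to at most $D^n$ (Heintz, 1983).

**(E2)** If $u$ vanishes on $Z$, then $u^e=\sum\phi_hh$ for a small $e\ge1$, with terms of degree at most $(1+\deg u)D^{O(n)}$ (Kollár, 1988).

**(E3)** If nonconstant polynomials $u_1,u_2$ have no common zero on an irreducible affine variety $Y$, then $1=\phi_1u_1+\phi_2u_2$ on $Y$, with terms of degree at most $2\deg Y\deg u_1\deg u_2$ (Jelonek, 2005).

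**(E4)** Consider an existential formula over $\mathbb R$ with $O(n)$ quantified variables, at most two free variables, and a bounded number of polynomials of degree $O(D)$ and height $\tau D^{O(n)}$. It is equivalent to a quantifier-free formula in integer polynomials of small degree with moderate coefficients (Basu et al., 2006, Theorem 14.16). We encode a system of equations by a single sum of squares.

**(E5)** If the image of $Z$ under $(g,X_j)$ is not Zariski dense in $\mathbb C^2$, it lies in the zero set of a nonzero integer polynomial of small degree with moderate coefficients. This follows from the arithmetic Bézout inequality and the height bound for projections (Krick et al., 2001, Section 2).

**(E6)** If $P\in\mathbb R[x,y]$ is nonnegative of degree $m$, there is a nonzero sum of squares $W$ of degree $O(m^2)$ such that $WP$ is a sum of squares (Hilbert, 1893).

We also use two elementary facts. Nonnegative binary forms are sums of squares. A univariate polynomial that is nonnegative on $(-\infty,K]$ equals $s_0+(K-t)s_1$, where $s_0,s_1$ are sums of squares and neither term has larger degree than the polynomial.

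### 3.2. Three lemmas and proof of Proposition 1.5

Call a component of $Z$ *exceptional* if it has positive dimension and $g$ is constant on it, with real part at most $4$. Let $Z'$ be the union of the other components. It is stable under complex conjugation.

For real polynomials $u$ and $v$, write $u\preceq v$ if $v-u$ agrees on $Z'$ with a sum of squares of small degree. The next three lemmas are proved in Section 4.

**Lemma 3.1.** *There is a nonzero $\pi\in\mathbb R[t]$ of small degree such that $0\preceq\pi(g)^2(g-4)$.*

We have no control over the coefficients of $\pi$, and we will need none. Factor $\pi=\pi_-\pi_+$, where $\pi_+=\prod(1-t/r)$ and the product runs over the roots with $\operatorname{Re}r>4$, counted with multiplicity.

**Lemma 3.2.** *There is a sum of squares $\sigma$ of small degree with moderate coefficients such that $0\preceq\pi_+(g)^2(g-4)(1+\sigma)$.*

**Lemma 3.3.** *For this $\sigma$, there are a monic $q\in\mathbb R[t]$ and a polynomial $\Lambda=L(1+t^2)^\Delta$, with $L\ge1$ moderate and $\Delta$ small, such that $q^2\le\Lambda$ on $\mathbb R$ and $q(g)^2\sigma\preceq\Lambda(g)$.*

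*A certificate on $Z'$.* Enlarge $\Delta$ so that $\Delta\ge\deg\pi$. Factor $q=q_-q_+$ into monic real polynomials, where $q_+$ has exactly the roots of $q$ with real part greater than $3$. Then
$$\begin{aligned}
&|q_-|\ge1,\quad|\pi_+|\le(1+K)^\Delta&&\text{on }[4,K],\\
&|q_+|\ge1,\quad|\pi_+|\ge2^{-\Delta}&&\text{on }(-\infty,2].
\end{aligned}$$

Let $C_N$ be the Chebyshev polynomial of degree $N$. Put $\lambda=1/\Lambda(K)$, define $\mu>0$ by $\mu^2=\lambda(1+K)^{-6\Delta-1}$, and set
$$U(t)=\mu\,\pi_+(t)\,q_+(t)\,(1+t^2)^\Delta\,C_N\Bigl(\frac{2t-K-4}{K-4}\Bigr).$$
Take the least $N$ with $C_N(1+4/K)\ge2^\Delta/\mu$. Since $C_N(1+y)\ge\frac12(1+\sqrt{2y})^N$ for $y\ge0$, we have
$$N\le D^{O(n)}(\tau+\log K)\sqrt K.$$

We claim that
$$R_1=\lambda q^2-(t-4)U^2,\qquad R_2=t-1-\lambda\Lambda-(t-4)U^2$$
are nonnegative on $(-\infty,K]$. For $R_1$ this is clear when $t\le4$. The remaining cases are as follows.

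- On $[4,K]$, we have $(t-4)U^2\le\lambda q_+^2\le\lambda q^2\le\lambda\Lambda\le1$. Hence $R_1\ge0$ and $R_2\ge1$.
- On $[2,4]$, we have $\lambda\Lambda\le1$, so $R_2\ge t-2\ge0$.
- On $(-\infty,2]$, we have $|U|\ge(1+t^2)^\Delta$, so $U^2\ge\max(1,\lambda\Lambda)$. Hence $R_2\ge t-1+(3-t)U^2\ge2$.

Now consider the identity
$$g-1=R_2(g)+\sigma R_1(g)+\lambda\bigl(\Lambda(g)-q(g)^2\sigma\bigr)+U(g)^2(g-4)(1+\sigma).$$
Write each of $R_1,R_2$ in the form $s_0+(K-t)s_1$. Apply Lemmas 3.3 and 3.2 to the last two terms. We obtain
$$g-1=S'+T(K-g)+J,\tag{7}$$
where $S'$ and $T$ are sums of squares and $J$ vanishes on $Z'$. All terms have degree at most $D^{O(n)}(\tau+\log K)\sqrt K$.

*Passing to the ideal $\langle\mathbf H\rangle$.* Let $t$ be the value of $g$ on an exceptional component. There is a sum of squares $\sigma_t$ such that $1+\sigma_t$ vanishes on that component:

- If $t\notin\mathbb R$, take $\sigma_t=((g-\operatorname{Re}t)/\operatorname{Im}t)^2$.
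- If $t\in\mathbb R$, the system $(\mathbf H,g-t)$ has no real zero, and we can take $\deg\sigma_t\le\mathcal N(n,D)$. This is the only use of $\mathcal N$.

Let $\omega=\prod(1+\sigma_t)$, a product with at most $D^n$ factors. Then $J\omega$ vanishes on $Z$, so (E2) gives $(J\omega)^{2e}\in\langle\mathbf H\rangle$ with $e$ small. Write
$$1+J=(1+J+J^{2e})+J^{2e}(\omega^{2e}-1)-(J\omega)^{2e}.$$
The first term on the right is a sum of squares because $1+t+t^{2e}\ge0$ on $\mathbb R$. The second is one because $\omega-1$ is. Substituting in (7) gives the required identity, and (E2) gives the degree bound. $\square$

## 4. Certificates with denominators

### 4.1. Proof of Lemma 3.1

Let $\mathcal C$ be the union of the components of $Z$ on which $g$ is not constant. By $\mathbf Q$, it is a curve or is empty. By (E1), some nonzero $v\in\mathbb R[t]$ of small degree vanishes at the values of $g$ on all the other components. Multiplication by $v(g)^2$ extends an identity from $\mathcal C$ to $Z$. So it suffices to work on $\mathcal C$, which we may assume nonempty.

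By the primitive element theorem, there is a real linear form $Y$ such that $(g,Y)$ maps $\mathcal C$ birationally onto a plane curve $P(t,Y)=0$. Here $P$ is real, squarefree and of small degree, and has no nonconstant factor in $\mathbb R[t]$.

All but finitely many real zeros of $P$ have a unique preimage in $\mathcal C$, which must then be real. Hence $P$ has only finitely many zeros in the half-plane $t\le4$. Each irreducible real factor $P_\nu$ of $P$ therefore has constant sign there, and we take it to be nonnegative.

Apply (E6) to $P_\nu(4-s^2,Y)$ and average over $s\mapsto-s$. This gives
$$\alpha P_\nu=\beta,$$
where $\alpha$ and $\beta$ are nonzero and each has the form $s_0+(4-t)s_1$, with $s_0,s_1$ sums of squares of small degree.

Suppose that $P_\nu$ divides every polynomial squared in $\beta$. Then $\beta=P_\nu^2\beta'$, and $\beta'P_\nu=\alpha$ is an identity of the same kind in which the sum of the degrees is smaller. After finitely many steps, we reach
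$$\beta_0+(4-t)\beta_1\equiv0\pmod{P_\nu},$$
where $\beta_0,\beta_1$ are sums of squares and some polynomial $\gamma$ squared in them is not divisible by $P_\nu$.

If $\beta_1\not\equiv0$, then $\beta_1^2(t-4)\equiv\beta_0\beta_1$ is a sum of squares. Otherwise $\beta_0\equiv\beta_1\equiv0$, so $-\gamma^2$ is a sum of squares modulo $P_\nu$. Then so is $\gamma^2(t-4)$, because $t-4$ is a difference of two squares. In both cases we obtain $\gamma_\nu$ prime to $P_\nu$ such that $\gamma_\nu^2(t-4)$ is a sum of squares modulo $P_\nu$, with all degrees small.

The sum of squares $G=\sum_\nu(\gamma_\nu P/P_\nu)^2$ is prime to $P$, and $G\,(t-4)$ is a sum of squares modulo $P$. The resultant $\pi_0(t)$ of $G$ and $P$ with respect to $Y$ is nonzero. It satisfies $\pi_0\equiv WG\pmod P$ for some $W$ of small degree. Thus
$$\pi_0^2(t-4)\equiv W^2G\cdot G\,(t-4)\pmod P$$
is a sum of squares of small degree modulo $P$. Take $\pi=v\pi_0$. $\square$

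### 4.2. Proof of Lemma 3.2

The closed set $Z^-=\{z\in Z:\operatorname{Re}g(z)\le4\}$ has no real point. We first make this quantitative. Apply (E4) to
$$\{(r,\xi)\in\mathbb R^2:\ \exists z\in Z^-,\ \|z\|^2\le r,\ \|\operatorname{Im}z\|^2\le\xi\}.$$
For an integer $r\ge1$ with a nonempty slice, the least $\xi$ in that slice is positive. It is a root of one of the polynomials given by (E4) that does not vanish identically for this $r$. By Cauchy's bound, there are a small $m$ and a moderate $L_0$ such that
$$\max_j|\operatorname{Im}z_j|\ge L_0^{-1}R(z)^{-m}\quad(z\in Z^-),\qquad R(z)=\max(1,|z_1|,\dots,|z_n|).\tag{8}$$

Fix $z\in Z^-$ and an index $j$ maximizing $|\operatorname{Im}z_j|$. Choose $\varrho\in\{1,X_1,\dots,X_n\}$ with $|\varrho(z)|=R(z)$. Define real numbers $\alpha,\beta$ by
$$\alpha z_j+\beta=\sqrt{-1}\,\varrho(z)^{-m-1}.$$
By (8), $|\alpha|\le L_0/R(z)$ and $|\beta|\le1+L_0$. The real polynomial $w_z=\varrho^{m+1}(\alpha X_j+\beta)$ satisfies $1+w_z(z)^2=0$. It has small degree and moderate coefficients, uniformly in $z$.

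The roots of $\pi_-$ have real part at most $4$. By the definition of $Z'$ and Bézout's inequality, $\pi_-(g)$ has a small number of zeros on $Z'$, all of them in $Z^-$. Let $u=\prod(1+w_z^2)$, the product being taken over these zeros.

Let $Y$ be a component of $Z'$. The polynomials $\pi_-(g)$ and $1-X_0u$ have no common zero on $\mathbb C\times Y$. Apply (E3), substitute $X_0=1/u$ and clear denominators. This gives $u^{e_Y}=b_Y\pi_-(g)$ on $Y$, with $e_Y$ and $\deg b_Y$ small. (If $\pi_-(g)$ is constant, such an identity is immediate.)

The product of the polynomials $u^{e_Y}-b_Y\pi_-(g)$ vanishes on $Z'$. Expanding it and taking real parts of the coefficients, we get
$$u^e=b\,\pi_-(g)\quad\text{on }Z',$$
with $b$ real and with $e$ and $\deg b$ small. Then $\sigma=u^{2e}-1$ is a sum of squares of small degree with moderate coefficients. On $Z'$,
$$\pi_+(g)^2(g-4)(1+\sigma)=b^2\pi(g)^2(g-4),$$
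and Lemma 3.1 applies. $\square$

### 4.3. Proof of Lemma 3.3

Fix $j$. By $\mathbf Q$ and (E5), there is a relation $c_j(g)X_j^N+\dots=0$ on $Z$, of degree $N\ge1$ in $X_j$, with $c_j\in\mathbb Z[t]$ nonzero. So $y=c_j(g)X_j$ satisfies
$$y^N=\sum_{l<N}a_l(g)\,y^l\quad\text{on }Z.$$
Here $N$ is small, and $c_j$ and the $a_l$ have small degree and moderate coefficients.

Put $\gamma=2N\bigl(1+\sum a_l(g)^2\bigr)$. Lagrange's identity gives the first inequality below. Nonnegativity of univariate polynomials and of binary forms gives the other two:
$$y^{2N}\preceq\frac{\gamma}{2N}\sum_{l<N}y^{2l}\preceq\frac1{2N}\sum_{l<N}\gamma^{2(N-l)}y^{2l}\preceq\frac12\bigl(\gamma^{2N}+y^{2N}\bigr).$$
Hence $y^{2N}\preceq\gamma^{2N}$, and so $y^2\preceq1+y^{2N}\preceq1+\gamma^{2N}$.

Let $c=\prod_jc_j$. There is then a polynomial $W=L_1(1+t^2)^{\Delta_1}$, with $L_1\ge1$ moderate and $\Delta_1$ small, such that $c^2\le W$ on $\mathbb R$ and $(c(g)X_j)^2\preceq W(g)$ for all $j$.

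Let $m\ge1$ be a small bound on $\deg\sigma$. Multiplying $m$ of these inequalities gives
$$c(g)^{2m}X^{2\beta}\preceq W(g)^m\qquad(|\beta|\le m).$$
Since $\pm X^\beta\preceq(1+X^{2\beta})/2$, it follows that $c(g)^{2m}\sigma\preceq\|\sigma\|_1W(g)^m$. Here $\|\sigma\|_1$, the sum of the absolute values of the coefficients, is moderate.

Take $\Lambda=(1+\|\sigma\|_1)W^m$. Let $q$ be $c^m$ divided by its leading coefficient, which is a nonzero integer. $\square$

## 5. Computational aspects

### 5.1. Proof of Proposition 1.6

(a) We use the notation of Section 2.2. By (2), the minors in $\mathsf M_0^{\mathbf A}$ span the variables $y_j$. The quartic $\theta$ is squarefree and its real roots are positive. Interpolating square roots at its four roots gives
$$x=q(x)^2+r(x)\theta(x),\qquad q,r\in\mathbb R[x],\quad\deg q\le3,\quad\deg r\le2.$$

By induction on $j$, the difference between $u_j$ and its value on $V$ is a combination of the constraints with terms of degree at most $jD$. The same holds for $e$, with degree at most $mD$. Hence $r\theta$ is a combination of the members of $\mathsf M_0^{\mathbf A}$ with terms of degree at most $mD+5\le2nD$.

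(b) The substitution of Section 2.2 turns a certificate of order $k$ into
$$x+1=R_0+R\,(x^3+x),$$
where $R_0$ and $R$ are nonnegative on $(-\infty,B]$, and $P=x^2R$ has degree at most $3k$. Then $0\le P\le2$ on $[1,B]$, while $P(0)=0$ and $P(-2)\ge2/5$.

If $3k>\sqrt B$, we are done. Otherwise (3) bounds $|P|$ on $[-2,B]$ by an absolute constant. Markov's inequality then gives $|P'|=O(k^2/B)$ on that interval. Comparing $P(0)$ with $P(-2)$ yields $k\ge c\sqrt B$. $\square$

### 5.2. Proof of Proposition 1.7

(a) For generic $\mathbf A$, the slice $V^{\mathbf A}\cap V(X_1,\dots,X_{i-1})$ has dimension at most $d-i+1$. On the complement of $V(\mathsf M_i^{\mathbf A})$ in this slice, the minors have no common zero. Each generic combination of them therefore lowers the dimension there by at least one.

After $d-i$ steps, the zero set is the union of $V(\mathsf M_i^{\mathbf A})$ and a set of dimension at most one. So $\mathbf Q$ still holds. Proposition 1.5, applied as in the proof of Theorem 1.4 with a rational number between $a$ and $f^\star$, gives the certificate. Since the new ideal is contained in $\langle\mathsf M_i^{\mathbf A}\rangle$, it is also a certificate for the original system.

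(b) As in Scheiderer (2000), the obstruction comes from real points at infinity. Use scalar variables $y,z$ and vector variables $x\in\mathbb C^{d-i}$, $u\in\mathbb C^{i-1}$ and $w\in\mathbb C^{n-d-1}$. Take
$$\mathbf F=\Bigl(1+\sum x_j^2-zy^2,\ w\Bigr),\qquad f=z.$$
Then $\mathbf R$ holds, $f^\star=0$, and $1$ is a value of $f$ on $V\cap\mathbb R^n$.

For generic $\mathbf A$, the equations $\ell_1=\dots=\ell_{i-1}=0$ can be solved for $u$. Use them to eliminate $u$ from $\ell_i$, and let $\lambda\in\mathbb R^{d-i+1}$ be the $(x,y)$-part of the result. Generically, its last entry is nonzero.

By (2), the minors are linear forms in $\xi=(x,-zy)$ that vanish at $\xi=\lambda$. Any $d-i-1$ real combinations of them therefore vanish on a real plane containing $\lambda$. This plane has a basis $(\nu,0)$, $(v,-1)$ with $\|\nu\|=1$ and $v\perp\nu$.

Substitute $x=s\nu+zyv$ and $w=0$, and solve for $u$. A certificate becomes
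$$z-a\equiv S+T(1-z)\pmod{s^2+1-(z-\|v\|^2z^2)y^2}.$$
For all sufficiently small $z_0>0$, the fiber $z=z_0$ is a real hyperbola. Every polynomial $q_0(z,y)+sq_1(z,y)$ squared in $S$ or $T$ is bounded on it. Letting $y\to\infty$ with both signs of $s$ shows that $q_0(z_0,\cdot)$ is constant and $q_1(z_0,\cdot)=0$.

This holds for infinitely many $z_0$, so all the squared polynomials lie in $\mathbb R[z]$. The congruence is then an identity in $\mathbb R[z]$, and it fails for $z<\min(a,1)$. $\square$
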